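\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\exx}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Random Utility Has Low-Order Context Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The context dependent random utility model (CDM) keeps the pairwise terms of an expansion whose higher orders reach every choice system. We ask what truncation loses when choices come from an arbitrary random utility model (RUM) on $n$ items and the items are offered independently. We prove that pairwise effects always account for at least one third of the variance of the choice probabilities. As a result, when choice sets are large and no item is disproportionately popular, the sufficient statistics of the CDM detect every RUM that is $\eps$-far from the independence of irrelevant alternatives from $O(n/\eps^2)$ choices. This rate is optimal, and unrestricted alternatives are known to need exponentially many choices. For uniformly random choice sets and large $n$, a second test uses $O(n/\eps^3)$ choices with no condition on popularity. We also determine how well the expansion approximates random utility: the worst Kullback--Leibler error at order $p$, over all RUMs on any number of items, is $\exp(-\Theta(\sqrt p))$.
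\end{abstract}

\section{Introduction}

Retailers, transport planners and designers of ranking systems all work from records of which item was taken from which set. Their usual description of a population is a random utility model (RUM), or equivalently a distribution over rankings \citep{bm}. The model they usually fit is the multinomial logit (MNL), which imposes the \emph{independence of irrelevant alternatives} (IIA) \citep{luce}. The two can be far apart. If some items are close substitutes, even a perfectly rational population exhibits choice set effects.

To find such effects, \citet{spu} expand the utility of an item into contributions from single competitors, pairs of competitors, and so on, following \citet{bp}. Truncation gives a hierarchy $\M_1\subset\M_2\subset\cdots$ of models with concave log-likelihoods. The first is the MNL and the second is their context dependent random utility model (CDM). They propose the CDM both as a test of IIA and as an approximation to general choice systems, but their guarantees concern data generated by a CDM. This leaves two questions. Do pairwise effects reveal a violation of IIA when the truth is not a CDM? And what order is needed to approximate the truth?

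For unrestricted choice systems the answers are discouraging. A system that assigns an independent random winner to each set looks like the uniform MNL until some set is observed twice. \citet{su} prove that testing IIA over all subsets takes a number of samples exponential in the number of items $n$.

We show that random utility changes both answers. This is not a matter of counting parameters, since RUMs have full dimension among choice systems \citep{falmagne}. We assume that items are offered independently, and we average errors over the resulting choice sets.

Our first contribution is an inequality: in every RUM, pairwise effects carry at least one third of the variance of the choice probabilities. Higher-order effects cannot be large unless pairwise effects are. From this we obtain a test of IIA that uses only the sufficient statistics of the CDM. For large choice sets and items of bounded popularity, it has power against all RUMs at the optimal rate $n/\eps^2$. For uniformly random choice sets we remove the popularity condition and keep the linear dependence on $n$.

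Our second contribution is the approximation rate of the hierarchy. Order $\Theta(\log^2(1/\eps))$ is necessary and sufficient to approximate every RUM within Kullback--Leibler (KL) divergence $\eps$. The bound depends on neither the number of items nor the size of the choice sets.

\subsection{Related Work}

Estimation of the CDM was studied further by \citet{sru} and, in the low-rank case, by \citet{koli}. \citet{halo} give an architecture with a controllable interaction order, which is universal when the order grows with $n$. Classical tests of IIA, such as that of \citet{hm}, are justified asymptotically for fixed $n$. Mixed logits \citep{mt} and sparse distributions over rankings \citep{fjs,ckt} approximate all RUMs. Sparsity allows one to learn a RUM from polynomially many samples by exhaustive search and then compare it with the MNL class, but it says nothing about the power of pairwise statistics. We know of no earlier optimal rate for testing IIA against RUMs, and no earlier bound independent of $n$ on the order needed to approximate them.

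Our methods come from the analysis of Boolean functions \citep{od}. The closest work is that of \citet{fk} on coverage functions, a class that contains one minus the probability of choosing a fixed item under a RUM. They show that each Fourier coefficient is dominated by those of its nonempty subsets, and they derive learning algorithms. Our inequality instead bounds the \emph{total} weight of the higher levels. It is false for a single item and holds only after summing over items.

Our approximation theorem builds on the sandwiching polynomials for DNF formulas of \citet{bazzi} and \citet{razborov}, which we adapt to arbitrary inclusion probabilities. The new step is to represent a regularized log choice probability as a positive mixture of DNF formulas. Other borrowed techniques are credited where they are used.

\section{Modeling Choice Systems}

Let $\exx$ be a set of $n$ items. A \emph{choice system} $P$ gives a distribution $P(\cdot\mid C)$ on each nonempty $C\subseteq\exx$. We write
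\[
f_x(C)=P(x\mid C\cup\{x\}),
\]
which is a function of $C\setminus x$. A \emph{polynomial} in $C$ means a polynomial in the indicators $\one[z\in C]$.

\subsection{Truncated Models and Random Utility}

The class $\M_p$ consists of the systems
\[
Q(x\mid C)=\frac{\exp u_x(C)}{\sum_{y\in C}\exp u_y(C)},\qquad
u_x(C)=\sum_{B\subseteq C\setminus x,\ |B|\le p-1}v(x\mid B).
\]
Thus $u_x$ is any polynomial of degree at most $p-1$ in $C\setminus x$. \citet{spu} add linear constraints on $v$ that fix a parameterization without changing the class. The CDM is $\M_2$. The MNL is $\M_1$, where $Q(x\mid C)=\gamma_x/\gamma(C)$ for positive weights $\gamma_x$ and $\gamma(C)=\sum_{y\in C}\gamma_y$.

For a ranking $\pi$, let $S_x$ be the set of items ranked above $x$. Let $A_S(C)=\one[C\cap S=\emptyset]$. A system is a \emph{RUM} if, for some distribution over rankings,
\begin{equation}\label{eq:rum}
f_x(C)=\E_\pi A_{S_x}(C)\qquad\text{for all }x,C.
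\end{equation}

\subsection{Random Choice Sets}

\begin{ass}[Independent availability]\label{ass}
Each item $z$ belongs to $C$ independently with a known probability $q_z\in(0,1)$.
\end{ass}

We make this assumption unless we say otherwise. We call $q$ the \emph{design} and write $k=\sum_zq_z$ for the mean set size. The \emph{uniform design} $q\equiv1/2$ weights all subsets equally. A dataset consists of $m$ independent pairs $(X,C)$ with $X\sim P(\cdot\mid C)$, where no choice is recorded if $C=\emptyset$.

Let $\TV(P,Q)$ and $\KL(P\|Q)$ be the total variation distance and KL divergence between $P(\cdot\mid C)$ and $Q(\cdot\mid C)$, averaged over $C$. The empty set contributes zero. The distance from IIA is
\[
\dist(P)=\inf_{Q\in\M_1}\TV(P,Q).
\]

The \emph{popularity} of $x$ is $a_x=\E f_x>0$, the probability that $x$ is chosen when offered. Since $\sum_xq_xa_x\le1$, the average popularity is at most $1/k$. For $b\ge1$, we call $P$ \emph{$b$-balanced} if $a_x\le b/k$ for all $x$.

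The functions $\chi_z=(\one[z\in C]-q_z)/\sqrt{q_z(1-q_z)}$ have products $\chi_R=\prod_{z\in R}\chi_z$ that form an orthonormal basis. Write $\hat f(R)=\E[f\chi_R]$, and define
\[
V_j=\sum_xq_x\sum_{|R|=j}\hat f_x(R)^2,\qquad V_{>j}=\sum_{i>j}V_i.
\]
By Parseval's identity, $V_{>0}=\sum_xq_x\Var(f_x)$ is the total variance of the choice probabilities across sets. The term $V_1$ is the part explained by regressing each $f_x$ linearly on the presence of the other items, so it measures pairwise effects on the probability scale. It depends only on the numbers $\Pr(X=x)$ and $\Pr(X=x,\,z\in C)$, which are the means of the CDM's sufficient statistics.

\section{Detection and Approximation of Context Effects}

We first show that each order controls all the orders above it.

\begin{thm}\label{thm:third}
For every RUM, every design and every $j\ge0$,
\[
V_{>j}\le(j+1)\big(1-\min_zq_z\big)V_j.
\]
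In particular $V_1\ge\frac13V_{>0}$, and $V_1\ge\frac12V_{>0}$ under the uniform design.
\end{thm}

Appendix~\ref{app:var} contains the proof. To see why the sum over items matters, take a single ranking and the uniform design. If $t$ items lie above $x$, pairwise effects explain only a fraction $t/(2^t-1)$ of the variance of $f_x$. But those $t$ items also compete with each other, and their pairwise effects are large. The theorem says that mixing rankings cannot cancel these effects while keeping the higher-order ones.

\begin{cor}\label{cor:inverse}
(i) Every RUM satisfies $kV_1\ge\dist(P)^2/3$.
(ii) Every $b$-balanced MNL satisfies $kV_1\le2b^2/k$.
(iii) If $P$ is a $b$-balanced RUM and some MNL minimizes $\KL(P\|Q)$ over $Q\in\M_2$, then $\dist(P)\le b\sqrt{6/k}$.
\end{cor}

Part (iii) concerns the comparison proposed by \citet{spu}. With large choice sets, if the CDM fits a balanced population no better than the MNL does, then IIA nearly holds.

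\subsection{Testing}

A test \emph{distinguishes} two classes if it errs with probability at most $1/3$ on every member of each. Motivated by Corollary~\ref{cor:inverse}, we estimate $kV_1$ by
\[
\widehat U=\frac1{m(m-1)}\sum_{i\ne j}\sum_x\frac{k}{q_x}\one[X_i=X_j=x]\sum_{z\ne x}\chi_z(C_i)\chi_z(C_j).
\]
This statistic needs no model fitting. It can be computed from the counts of how often $x$ was chosen, and how often it was chosen with $z$ present.

\begin{thm}\label{thm:test}
Suppose that all $q_z\le1/2$ and $k\ge12b^2/\eps^2$. With $m=O(bn/\eps^2)$ choices, rejecting when $\widehat U>\eps^2/4$ distinguishes the $b$-balanced MNLs from all $b$-balanced RUMs with $\dist(P)\ge\eps$.
\end{thm}

The dependence on $n$ and $\eps$ cannot be improved, even by tests that use interactions of every order.

\begin{thm}\label{thm:lower}
Under the uniform design, let $n\ge100$ and $\eps\le1/128$. Distinguishing the MNL with equal weights from all $2$-balanced RUMs with $\dist(P)\ge\eps$ requires $\Omega(n/\eps^2)$ choices.
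\end{thm}

An MNL with a few dominant items has substantial pairwise effects of its own. By treating such items separately, we obtain a guarantee with no restriction on either the MNL or the RUM.

\begin{thm}\label{thm:all}
Under the uniform design, for every $\eps\in(0,1)$ and $n\ge n_0(\eps)$, there is a test that distinguishes all MNLs from all RUMs with $\dist(P)\ge\eps$ using $O(n/\eps^3)$ choices.
\end{thm}

The implied constants are absolute, and Appendix~\ref{app:test} proves all three theorems. For fixed small $\eps$, random utility therefore lowers the sample complexity of testing IIA over all subsets from $2^{\Omega(n)}$ to $\Theta(n)$. The test in Theorem~\ref{thm:all} also uses higher-order statistics of the dominant items, and we make no claim about its running time.

\subsection{Uniform Approximation Guarantees}

After rejecting IIA, one needs a model that fits. Let
\[
\mathcal E(p)=\sup_{n,\,q,\,P}\ \inf_{Q\in\M_p}\KL(P\|Q),
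\]
where the supremum runs over all numbers of items, all designs and all RUMs. This is the largest excess log loss of the best order-$p$ model. No balance condition is imposed, and choice probabilities may be zero.

\begin{thm}\label{thm:approx}
There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $p$,
\[
e^{-c_1\sqrt p}\le\mathcal E(p)\le e^{-c_2\sqrt p}.
\]
The lower bound holds already for the uniform design.
\end{thm}

We prove this in Appendix~\ref{app:approx}. Because the divergence is nonnegative on each choice set, the upper bound extends at once beyond Assumption~\ref{ass}.

\begin{cor}
If a distribution over choice sets has density at most $K$ with respect to some design, then under that distribution every RUM is within KL divergence $\eps\le1/2$ of a model of order $O(\log^2(K/\eps))$.
\end{cor}

For example, uniformly random sets of exactly $k<n$ items have $K=O(\sqrt k)$ with respect to $q\equiv k/n$, so order $O(\log^2(k/\eps))$ suffices for them.

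Some averaging over sets is necessary. Take three equally likely rankings: one starts with $x$, one starts with $y$, and one ends with $x,y$. The log odds of $x$ against $y$ equal $(\log2)A_{\exx\setminus\{x,y\}}$. Total variation error $0.01$ on \emph{every} set would give a uniform polynomial approximation to this conjunction, and hence requires order $\Omega(\sqrt n)$ \citep{ns}.

\section{Conclusion}

When items are offered independently, random utility justifies truncating the expansion of a choice system. The second order is enough to detect violations of IIA at the optimal rate in large balanced choice sets, and an order independent of $n$ is enough to describe them.

Several questions remain. The best constant in Theorem~\ref{thm:third} is unknown, and Theorems~\ref{thm:lower} and~\ref{thm:all} differ by a factor $1/\eps$ when dominant items are allowed. Our testing results also do not cover very small choice sets, or sets whose members are offered in a strongly dependent way.

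\appendix

\section{Proofs of the Variance Inequalities}\label{app:var}

Define the \emph{depth} of a set by $d(S)=-\sum_{z\in S}\log(1-q_z)$. Then $\E A_S=e^{-d(S)}$ and $\sum_{z\in S}q_z\le d(S)$. Let $\omega_z=q_z/(1-q_z)$, and write $\omega^R=\prod_{z\in R}\omega_z$ and $q^R=\prod_{z\in R}q_z$. Note that $\sum_{R\subseteq S}\omega^R=e^{d(S)}$. Two facts are used throughout.

\begin{fact}\label{fact:fourier}
In a RUM, $\hat f_x(R)=(-1)^{|R|}\sqrt{\omega^R}\;\E_\pi\big[e^{-d(S_x)}\one[R\subseteq S_x]\big]$.
\end{fact}
\begin{proof}
Use \eqref{eq:rum} and independence. Each $\chi_z$ has mean zero and equals $-\sqrt{\omega_z}$ when $z\notin C$.
\end{proof}

\begin{fact}\label{fact:depth}
For an initial segment $I$ of a ranking, $\sum_{x\notin I}q_xe^{-d(S_x)}\le e^{-d(I)}$. In particular, $\sum_{x:\,d(S_x)>t}q_xe^{-d(S_x)}\le e^{-t}$.
\end{fact}
\begin{proof}
The summand is the probability that $x$ is the best item of $C$. These events are disjoint, and each implies $C\cap I=\emptyset$. For the second claim, take the shortest initial segment of depth greater than $t$, if there is one.
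\end{proof}

\subsection{Proof of Theorem~\ref{thm:third}}

Draw independent rankings $\pi,\pi'$, with corresponding sets $S_x,S'_x$. By Fact~\ref{fact:fourier},
\[
V_{>j}=\E_{\pi,\pi'}\sum_xq_xe^{-d(S_x)-d(S'_x)}\sum_{R\subseteq S_x\cap S'_x,\ |R|>j}\omega^R.
\]
For a nonempty set $B$, let $I_\pi(B)$ be the shortest initial segment of $\pi$ containing $B$, and let $G_\pi(B)=e^{-d(I_\pi(B))}$.

Group the sets $R$ according to the set $B$ of their $j+1$ best elements under $\pi'$. Then $I_{\pi'}(B)\subseteq S'_x$ and $R\setminus B\subseteq S'_x\setminus I_{\pi'}(B)$. So the sum of $\omega^R$ over one group is at most $\omega^Be^{d(S'_x)}G_{\pi'}(B)$. This gives
\begin{align*}
V_{>j}&\le\E_{\pi,\pi'}\sum_{|B|=j+1}\omega^BG_{\pi'}(B)\sum_{x:\,B\subseteq S_x}q_xe^{-d(S_x)}\\
&\le\sum_{|B|=j+1}\omega^B\big(\E_\pi G_\pi(B)\big)^2,
\end{align*}
where the second line uses Fact~\ref{fact:depth} and the independence of $\pi$ and $\pi'$.

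Splitting on the worst element of $B$, we have
\[
G_\pi(B)=\sum_{x\in B}(1-q_x)e^{-d(S_x)}\one[B\setminus x\subseteq S_x].
\]
Cauchy--Schwarz over these $j+1$ terms and Fact~\ref{fact:fourier} now give
\[
\omega^B\big(\E_\pi G_\pi(B)\big)^2\le(j+1)\sum_{x\in B}q_x(1-q_x)\hat f_x(B\setminus x)^2.
\]
Summing over $B$ proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:inverse}}

We first bound the pairwise effects of an MNL. We abbreviate $\hat f_x(\{z\})$ to $\hat f_x(z)$.

\begin{lemma}\label{lem:mnl}
In an MNL, every item $z$ satisfies $\sum_{x\ne z}(q_x/a_x)\hat f_x(z)^2\le q_z\E f_z^2$.
\end{lemma}
\begin{proof}
Let $C'=C\cup\{x,z\}$. In an MNL, $P(x\mid C'\setminus z)-P(x\mid C')=P(x\mid C'\setminus z)P(z\mid C')$. Hence
\begin{align*}
\hat f_x(z)^2&=q_z(1-q_z)\big(\E[P(x\mid C'\setminus z)P(z\mid C')]\big)^2\\
&\le q_za_x\,\E[P(x\mid C'\setminus z)P(z\mid C')^2],
\end{align*}
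by Cauchy--Schwarz and $(1-q_z)\E P(x\mid C'\setminus z)\le a_x$. The sum in the lemma is therefore at most
\[
\E\Big[\one[z\in C]\,f_z(C)^2\sum_{x\in C\setminus z}P(x\mid C\setminus z)\Big]\le q_z\E f_z^2.\qedhere
\]
\end{proof}

For (i), let $Q$ be the MNL with weights $a_x$. For nonempty $C$,
\[
\sum_{x\in C}|Q(x\mid C)-a_x|=\Big|1-\sum_{x\in C}a_x\Big|\le\sum_{x\in C}|f_x(C)-a_x|.
\]
The triangle inequality, Cauchy--Schwarz and Theorem~\ref{thm:third} give
\[
\TV(P,Q)\le\sum_xq_x\E|f_x-a_x|\le\sqrt{kV_{>0}}\le\sqrt{3kV_1}.
\]

For (ii), summing Lemma~\ref{lem:mnl} over $z$ gives $V_1\le(b/k)(V_0+V_{>0})$. An MNL is a RUM, so $V_{>0}\le V_0$ by Theorem~\ref{thm:third}. Finally, $V_0=\sum_xq_xa_x^2\le b/k$.

For (iii), the first-order conditions in $v(x\mid\emptyset)$ and $v(x\mid\{z\})$ say that $P$ and the minimizing MNL agree on all $\Pr(X=x)$ and $\Pr(X=x,\,z\in C)$. They thus have the same popularities and the same $V_1$. Apply (i) to $P$ and (ii) to the MNL. \qed

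\section{Proofs of the Testing Guarantees}\label{app:test}

Both upper bounds use the following standard estimate.

\begin{lemma}\label{lem:ustat}
Let $\Phi$ be a random vector with $\|\E\Phi\Phi^T\|_F\le\sigma$, and let $U=\|\E\Phi\|^2$. Given $m\ge\max(2,10^4\sigma/\beta)$ independent copies, compare the average of $\langle\Phi_i,\Phi_j\rangle$ over $i\ne j$ with $3\beta/4$. This separates $U\le\beta/2$ from $U\ge\beta$ with error probability at most $0.01$.
\end{lemma}
\begin{proof}
Let $\theta=\E\Phi$ and $\Sigma=\E\Phi\Phi^T$. The average has mean $U$ and variance at most
\[
\frac{4\theta^T\Sigma\theta}m+\frac{2\|\Sigma\|_F^2}{m(m-1)}\le\frac{4\sigma U}m+\frac{4\sigma^2}{m^2}.
\]
An error requires a deviation of at least $\max(U,\beta)/4$. Apply Chebyshev's inequality.
\end{proof}

If $P$ is a RUM and all $q_z\le1/2$, then
\begin{equation}\label{eq:frob}
\sum_{z,z'\ne x}\big(\E[f_x\chi_z\chi_{z'}]\big)^2\le na_x^2+2a_x.
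\end{equation}
Indeed, $\E[A_S\chi_z^2]$ equals either $\E A_S$ or $\omega_z\E A_S$, so each diagonal term is at most $a_x^2$. By Parseval's identity the other terms sum to at most $2\E f_x^2\le2a_x$.

\subsection{Proof of Theorem~\ref{thm:test}}

Take $\Phi_{xz}=\sqrt{k/q_x}\,\one[X=x]\chi_z(C)$ for $z\ne x$. Then $\E\Phi_{xz}=\sqrt{kq_x}\hat f_x(z)$, so $U=kV_1$, and the statistic of Lemma~\ref{lem:ustat} is $\widehat U$. The matrix $\E\Phi\Phi^T$ has one block for each $x$, with entries $k\E[f_x\chi_z\chi_{z'}]$. By \eqref{eq:frob} and $k\le n/2$, its squared Frobenius norm is at most $b^2n^2+2bkn\le2b^2n^2$.

By Corollary~\ref{cor:inverse}, $U\le\eps^2/6$ under the null and $U\ge\eps^2/3$ under the alternative. Apply Lemma~\ref{lem:ustat} with $\beta=\eps^2/3$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\alpha=128\eps$. For a permutation $\sigma$ of $\exx$, define a RUM $P_\sigma$ as follows. With probability $1-\alpha$, use a uniformly random ranking. Otherwise, pick $x$ uniformly, rank $\sigma(x)$ first and $x$ second, and order the rest uniformly. If $\sigma(x)=x$, only the first position is prescribed.

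In the second case, an item $x\in C$ wins with probability $\one[\sigma(x)\notin C]/n$ plus a term common to all of $C$. Since $\chi_z=\pm1$,
\begin{equation}\label{eq:psigma}
P_\sigma(x\mid C)=\frac1{|C|}-\frac\alpha{2n}\Big(\chi_{\sigma(x)}-\frac1{|C|}\sum_{y\in C}\chi_{\sigma(y)}\Big).
\end{equation}
Thus $a_x\le2/n+\alpha/n\le2/k$, so $P_\sigma$ is $2$-balanced.

\paragraph{Distance from IIA.}
Suppose $\sigma$ has at most $n/4$ fixed points. Then at least $\frac12\cdot\frac{3n}4(\frac{3n}4-3)\ge n^2/4$ unordered pairs $\{x,y\}$ have $x,y,\sigma(x),\sigma(y)$ distinct. Fix an MNL $Q$ and such a pair, labeled so that $\gamma_x\ge\gamma_y$.

With probability $1/16$, the set $C$ contains $x,y,\sigma(x)$ and not $\sigma(y)$. In that event $P_\sigma(y\mid C)-P_\sigma(x\mid C)=\alpha/n$, so the absolute errors of $Q$ at $x$ and $y$ sum to at least $\alpha/n$. Each item lies in fewer than $n$ pairs. Summing over pairs gives $2n\TV(P_\sigma,Q)\ge\frac{n^2}4\cdot\frac\alpha{16n}$, and therefore $\dist(P_\sigma)\ge\eps$.

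\paragraph{Indistinguishability.}
We use the second moment method. Let $L_\sigma$ be the likelihood ratio of one observation against the MNL with equal weights, and let $\E_0$ denote expectation under that MNL. Write $I_x=\one[x\in C]=(1+\chi_x)/2$. By \eqref{eq:psigma},
\[
\E_0[L_\sigma L_{\sigma'}]-1=\frac{\alpha^2}{4n^2}\sum_{x,y}\E\big[I_xI_y(\chi_{\sigma(x)}\chi_{\sigma'(x)}-\chi_{\sigma(x)}\chi_{\sigma'(y)})\big].
\]
Each $\E[I_xI_y\chi_z\chi_{z'}]$ lies in $[0,1]$, and it vanishes unless $z=z'$ or $\{z,z'\}=\{x,y\}$. Dropping the subtracted terms bounds the right side by $\alpha^2(F+1)/(4n)$, where $F$ counts the points at which $\sigma$ and $\sigma'$ agree.

For independent uniform $\sigma,\sigma'$ we have $\E\binom Fj\le1/j!$, so $\E e^{tF}\le\exp(e^t-1)$ for $t\ge0$. Set $t=m\alpha^2/(4n)$. The $\chi^2$ divergence between the mixture of the $m$-sample laws of $P_\sigma$ and the null is then at most $\exp(t+e^t-1)-1$. If $t\le0.1$, their total variation distance is below $1/4$.

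A uniform $\sigma$ has more than $n/4$ fixed points with probability at most $4/n\le0.04$. A successful test would therefore force this distance to be at least $\frac23(0.96)-\frac13>\frac14$. Hence $m>0.4n/\alpha^2$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

The test isolates a bounded set $H$ of popular items. It checks that choice probabilities depend essentially only on $C\cap H$, and that all the other items depend on it in the same way. Such a system has $O(n)$ parameters and can be estimated directly.

For arrays $f=(f_x)$, put $\|f\|_*=\sum_x\E|f_x|$. For two choice systems this distance equals $4\TV$. Let $\beta=\eps^3/1000$, and let $\tau>0$ be small enough in terms of $\eps$. Terms $o(1)$ refer to $n\to\infty$ with $\eps$ fixed, uniformly in $P$. Each step uses fresh observations. We invoke ten events, each of probability at least $0.99$, and argue on their intersection.

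\paragraph{Step 1: popular items.}
Take $n$ observations, let $H$ be the set of items chosen at least $\tau n$ times, and let $L=\exx\setminus H$. Then $|H|\le1/\tau$. At most $1/(2\tau)$ items have $\Pr(X=z)=a_z/2>2\tau$. So with probability $1-o(1)$, every $z\in L$ has $a_z\le4\tau$. Define
\[
\bar f_x=\E[f_x\mid C\cap H],\qquad a_L=\sum_{x\in L}a_x,\qquad\varphi=\frac1{a_L}\sum_{x\in L}\bar f_x.
\]
Here $\varphi$ is the density of $C\cap H$ given $X\in L$, and $\varphi\le2/a_L$.

\paragraph{Step 2: weights.}
This step is the flattening device of \citet{dk}. Take $n$ observations, let $N_x$ count the choices of $x$, and set $\lambda_x=(1+N_x)/n$. Then $\sum_x\lambda_x\le2$. Since $N_x$ is binomial, $\E\lambda_x^{-1}\le2/a_x$ and $\E\lambda_x^{-2}\le8/a_x^2$. By Markov's inequality we may assume
\begin{equation}\label{eq:flat}
\sum_x\frac{a_x^2}{\lambda_x}=O(1),\qquad\sum_x\frac{a_x}{\lambda_x}=O(n),\qquad\sum_x\frac{a_x^2}{\lambda_x^2}=O(n).
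\end{equation}

\paragraph{Step 3: estimation.}
From $O(n/\eps^2)$ observations, empirical frequencies give $\tilde a$ with $\sum_x|\tilde a_x-a_x|\le\eps/10$. Since $|H|$ is bounded, they also give estimates $\tilde f_x$ of $\bar f_x$, for $x\in H$, with uniform error $o(1)$.

Call $L$ \emph{negligible} if $\sum_{x\in L}\tilde a_x\le\eps/5$. In that case $a_L\le0.3\eps$, and we set $\tilde\varphi=1$. Otherwise $a_L\ge\eps/10$, and the empirical density $\tilde\varphi$ is uniformly within $o(1)$ of $\varphi$. In either case, set $\tilde f_x=\tilde a_x\tilde\varphi$ for $x\in L$.

\paragraph{Step 4: two checks.}
Define
\[
U_1=\sum_x\frac1{\lambda_x}\sum_{z\in L\setminus x}\hat f_x(z)^2,\qquad
U_2=\sum_{x\in L}\frac1{\lambda_x}\E(\bar f_x-a_x\tilde\varphi)^2.
\]
Both have the form in Lemma~\ref{lem:ustat}. For $U_1$, use the coordinates $2\lambda_x^{-1/2}\one[X=x]\chi_z$ with $z\in L\setminus x$. By \eqref{eq:frob}, \eqref{eq:flat} and $\lambda_x^{-1}\le n$, we may take
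\[
\sigma^2=4\sum_x\lambda_x^{-2}(na_x^2+2a_x)=O(n^2).
\]
For $U_2$, use $2\lambda_x^{-1/2}\one[X=x](\chi_R-\E[\tilde\varphi\chi_R])$ with $x\in L$ and $R\subseteq H$. Here $\sigma^2=O(4^{|H|}\sum_xa_x^2/\lambda_x^2)=o(n^2)$.

So $O(n/\eps^3)$ observations give checks that pass when $U_i\le\beta/2$ and fail when $U_i\ge\beta$. We skip the second check if $L$ is negligible. The test accepts IIA if the checks pass and $\tilde f$ is within $\|\cdot\|_*$-distance $2\eps$ of some MNL.

\paragraph{The alternative is rejected.}
We claim that $\|f-\tilde f\|_*<2\eps$ whenever the checked quantities are at most $\beta$. Under the alternative, $f$ is at distance at least $4\eps$ from every MNL, so the claim forces rejection.

Let $T=\lceil\log_2(10/\eps)\rceil$, $g_x=\E_\pi[A_{S_x}\one[|S_x|\le T]]$ and $\bar g_x=\E[g_x\mid C\cap H]$. Then $\|f-g\|_*\le2^{-T}$. A set $S$ of size at most $T$ has at most $2^T|S\cap L|$ subsets that meet $L$. Expanding as in Fact~\ref{fact:fourier},
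\[
\E(g_x-\bar g_x)^2=\sum_{R\cap L\ne\emptyset}\hat g_x(R)^2
\le2^T\,\E_{\pi,\pi'}\big[2^{-|S_x|-|S'_x|}|S_x\cap S'_x\cap L|\big]
=2^T\sum_{z\in L\setminus x}\hat f_x(z)^2.
\]
Cauchy--Schwarz with the weights $\lambda_x$ gives
\[
\|f-\bar f\|_*\le2^{1-T}+\sqrt{2^{T+1}U_1}\le0.4\eps.
\]
Next, $\sum_{x\in L}\E|\bar f_x-a_x\tilde\varphi|$ is at most $2a_L\le0.6\eps$ if $L$ is negligible, and at most $\sqrt{2U_2}\le0.6\eps$ otherwise. Adding the estimation errors gives $\|f-\tilde f\|_*\le1.1\eps+o(1)$, which proves the claim.

\paragraph{The null is accepted.}
By the claim, it suffices to show that the checked quantities are at most $\beta/2$ for an MNL. By \eqref{eq:rum}, $\sum_z\|f_z\|_2\le\sum_{j\ge0}2^{-j/2}$. For $z\in L$ we also have $\|f_z\|_2\le\sqrt{a_z}\le2\sqrt\tau$. Lemma~\ref{lem:mnl} then bounds the mean of $U_1$ over Step 2 by $2\sum_{z\in L}\|f_z\|_2^2=O(\sqrt\tau)$. For small $\tau$, Markov's inequality gives $U_1\le\beta/2$.

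For $U_2$ we may assume $a_L\ge\eps/10$. Scale the weights so that $\gamma(L)=2$. For $z\in L$ we have $f_z(C)\ge(\gamma_z/2)\Pr(X\in L\mid C)$. Hence $a_z\ge\gamma_za_L/4$, so $\gamma_z\le160\tau/\eps$. It follows that $Y=\gamma(C\cap L)$ has mean $1$ and variance at most $80\tau/\eps$.

Let $\xi=1/(1+\gamma(C\cap H))$. For $x\in C\cap L$ we have $|f_x-\gamma_x\xi|\le\gamma_x|Y-1|/Y$, and this bound does not depend on $C\cap H$. Averaging over $C\cap L$ given $x\in C$, and summing over $x$, gives
\[
\sum_{x\in L}\|\bar f_x-\gamma_x\xi\|_\infty\le2\E|Y-1|\le\rho:=2\sqrt{80\tau/\eps}.
\]
In particular $\|a_L\varphi-2\xi\|_\infty\le\rho$. So the functions $r_x=\bar f_x-\gamma_xa_L\varphi/2$ satisfy $\sum_{x\in L}\|r_x\|_\infty\le2\rho$.

Set $\Delta_x=\bar f_x-a_x\varphi=r_x-\varphi\,\E r_x$. Then $\sum_{x\in L}\|\Delta_x\|_\infty=O(\rho/\eps)$ and $\E\Delta_x^2\le2a_x\|\Delta_x\|_\infty$. Thus $\sum_{x\in L}\lambda_x^{-1}\E\Delta_x^2$ has mean $O(\rho/\eps)$ over Step 2. For small $\tau$ it is at most $\beta/4$, by Markov's inequality. Replacing $\varphi$ by $\tilde\varphi$ changes its square root by $o(1)$, by \eqref{eq:flat}. Hence $U_2\le\beta/2$. \qed

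\section{Approximation Proof}\label{app:approx}

We begin with two lemmas about DNF formulas. Fix integers $T,\ell\ge1$, and let $D=32T\ell$. Let
\[
F=\max(A_{S_1},\dots,A_{S_M}),\qquad d(S_i)\le T\text{ for all }i,
\]
with $F=0$ if $M=0$. The sets $S_i$ can be arbitrarily large when the $q_z$ are small. For the uniform design, the first lemma is due to \citet{mansour} and the second to \citet{bazzi}. We adapt Razborov's encoding proof of the switching lemma of \citet{hastad}, and then the construction of \citet{razborov} with its simplification by Wigderson.

\begin{lemma}\label{lem:tail}
$\sum_{|R|\ge D}\hat F(R)^2\le2^{-\ell}$.
\end{lemma}
\begin{proof}
For $|B|=\ell$, let $\partial_BF(C)=\sum_{J\subseteq B}(-1)^{|B\setminus J|}F((C\setminus B)\cup J)$. Expanding in the basis $\chi_R$ gives
\[
\sum_{R\supseteq B}\hat F(R)^2=\prod_{z\in B}q_z(1-q_z)\cdot\E(\partial_BF)^2=q^B\,\E[A_B(\partial_BF)^2].
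\]
Fix $C$. Call $B$ \emph{active} if $|B|=\ell$, $B\cap C=\emptyset$ and $\partial_BF(C)\ne0$. We claim that $\sum_{B\text{ active}}q^B\le(4T)^\ell$.

Evaluate $F(C\cup J)$, for an unknown $J\subseteq B$, by the following decision tree. Take the first $S_i$ that avoids both $C$ and the items found so far to lie in $J$. If there is none, output $0$. Otherwise query all unqueried items of $S_i\cap B$. If none of them lies in $J$, output $1$, and otherwise repeat.

If $B$ is active, this function of $J$ has degree $\ell$, so some path queries all of $B$. Its rounds partition $B$ into nonempty blocks $B_1,\dots,B_r$, with answers $J_s=J\cap B_s$. The set examined in round $s$ is determined by $C$ and $J_1,\dots,J_{s-1}$, and it contains $B_s$. Given the earlier rounds and the size $\ell_s=|B_s|$, the sum of $q^{B_s}$ over all possible $(B_s,J_s)$ is therefore at most $(2T)^{\ell_s}$. There are at most $2^\ell$ sequences of sizes, which proves the claim.

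Since $|\partial_BF|\le2^\ell$, we get $\sum_R\binom{|R|}\ell\hat F(R)^2\le(16T)^\ell$. Divide by $\binom D\ell\ge(32T)^\ell$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
There is a polynomial $w$ of degree at most $3D$, involving only items of $\bigcup_iS_i$, such that $w\le F$ everywhere and $\E(F-w)\le4M^22^{-\ell}$.
\end{lemma}
\begin{proof}
Let $N_i=\prod_{j<i}(1-A_{S_j})$, so that $F=\sum_iA_{S_i}N_i$. Let $\tilde N_i$ be the orthogonal projection of $N_i$ onto degrees below $D$. Then $\|\tilde N_i\|_2\le1$, and $\|N_i-\tilde N_i\|_2^2\le2^{-\ell}$ by Lemma~\ref{lem:tail}. The function $Z=\sum_iA_{S_i}\tilde N_i$ vanishes wherever $F$ does. Therefore
\[
F-(2Z-Z^2)=(F-Z)^2\ge0,\qquad\E(F-Z)^2\le M^22^{-\ell}.
\]

It remains to replace the factors $A_S$, which may have high degree. The function $2Z-Z^2$ is a sum of at most $3M^2$ terms $\pm A_Sgg'$, where $d(S)\le2T$ and $g,g'$ have degree below $D$ and norm at most $1$. Set the indicators of the items of $S$ to zero inside $g$ and $g'$. This leaves the term unchanged. Afterwards $g$ and $g'$ have squared norms at most $e^{2T}$, and they are independent of $K=|C\cap S|$.

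By Bonferroni's inequality, $\tilde A=\sum_{i<D}(-1)^i\binom Ki$ satisfies $|A_S-\tilde A|\le\binom KD$. So the term is bounded below by
\[
\pm\tilde Agg'-\binom KD\frac{g^2+g'^2}2,
\]
a polynomial of degree at most $3D$. The gap is at most $\binom KD(g^2+g'^2)$, whose mean is at most
\[
2e^{2T}\frac{(2T)^D}{D!}\le2e^{2T-D}\le2^{-\ell}.
\]
Let $w$ be the sum of these lower bounds.
\end{proof}

\subsection{The Upper Bound of Theorem~\ref{thm:approx}}

Let $T$ be a large integer, and set $\ell=9T$ and $D'=3D=864T^2$. We construct $Q\in\M_{D'+1}$ with $\KL(P\|Q)=O(Te^{-T})$, which proves the upper bound.

\paragraph{The utilities.}
Fix $x$. Define
\[
g_x=\E_\pi\big[A_{S_x}\one[d(S_x)\le T]\big],\qquad h_x=g_x+e^{-T}a_x,\qquad G=e^Tg_x/a_x.
\]
Then $\log h_x=\log(e^{-T}a_x)+\log(1+G)$, and
\begin{equation}\label{eq:frullani}
\log(1+G)=\int_0^\infty(1-e^{-sG})\,e^{-s}\,\frac{ds}s.
\end{equation}

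Let $\Lambda=e^T\Pr_\pi(d(S_x)\le T)/a_x$. Since $a_x=\E_\pi e^{-d(S_x)}$, we have $\Lambda\le e^{2T}$. Draw $M\sim\mathrm{Poisson}(s\Lambda)$ independent sets from the law of $S_x$ given $d(S_x)\le T$, and let $F$ be the resulting DNF formula. For fixed $C$, the number of these sets that avoid $C$ is Poisson with mean $sG(C)$. So the average of $F(C)$ is exactly $1-e^{-sG(C)}$.

In \eqref{eq:frullani}, replace each $F$ by its polynomial from Lemma~\ref{lem:sandwich}, and then add $\log(e^{-T}a_x)$. We obtain a polynomial $u_x$ of degree at most $D'$ in $C\setminus x$. Its error $r_x=\log h_x-u_x$ satisfies
\begin{equation}\label{eq:err}
r_x\ge0,\qquad\E r_x\le4\cdot2^{-\ell}\int_0^\infty(s\Lambda+s^2\Lambda^2)e^{-s}\frac{ds}s\le8e^{4T}2^{-9T}\le8e^{-2T}.
\end{equation}
Every $C$ has positive probability, so this bound also shows that the averages defining $u_x$ converge absolutely. Both $u_x$ and $h_x$ involve only items $z$ with $d(\{z\})\le T$.

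Let $Q$ have the utilities $u_x$. Then
\begin{equation}\label{eq:kl}
\KL(P\|Q)=\E\Big[\one[C\ne\emptyset]\log\sum_{x\in C}e^{u_x}\Big]+\sum_xq_x\E\Big[f_x\log\frac{f_x}{h_x}\Big]+\sum_xq_x\E[f_xr_x].
\end{equation}

\paragraph{The first term.}
Since $e^{u_x}\le h_x\le f_x+e^{-T}a_x$ and $\log(1+t)\le t$, this term is at most $e^{-T}\sum_xq_xa_x\le e^{-T}$.

\paragraph{The second term.}
We have
\[
h_x\ge\E_\pi\big[A_{S_x}\one[d(S_x)\le T]+e^{-T-d(S_x)}\one[d(S_x)>T]\big].
\]
The log-sum inequality, applied to the mixture over rankings, bounds the second term by
\[
\E_\pi\sum_{x:\,d(S_x)>T}q_xe^{-d(S_x)}\big(T+d(S_x)\big)\le(2T+1)e^{-T}.
\]
The last step integrates the tail bound of Fact~\ref{fact:depth}.

\paragraph{The third term.}
This term equals $\E_\pi\sum_xq_x\E[A_{S_x}r_x]$. Fix $\pi$. The items with $d(S_x)\le e^T$ have $\sum q_x\le e^T+1$, so by \eqref{eq:err} they contribute at most $16e^{-T}$.

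Now suppose $d=d(S_x)>e^T$. For $t\in[0,1]$, change $q_z$ to $(1-t)q_z$ for every $z\in S_x$ with $d(\{z\})\le T$. Let $\phi(t)$ be the mean under this design of
\[
u_x-\log(e^{-T}a_x)=\log(1+G)-r_x.
\]
Then $\phi$ is a polynomial in $t$ of degree at most $D'$, and $\phi(1)$ is the original conditional mean given $C\cap S_x=\emptyset$.

Each modified item has $\omega_z\le e^Td(\{z\})$. So the density of the new design with respect to the old one is at most $\prod_z(1+t\omega_z)\le\exp(td^2)$. For $t\le d^{-2}$, it follows from \eqref{eq:err} and $0\le\log(1+G)\le3T$ that $|\phi(t)|\le3T$.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $D'$ that is bounded by $1$ on $[0,\delta]$, with $\delta\le1$, is bounded by $(4/\delta)^{D'}$ at $1$. Hence
\[
\E[r_x\mid C\cap S_x=\emptyset]\le3T+3T(4d^2)^{D'}\le e^{d/2}.
\]
The last inequality holds for all large $T$, because $T\le\log d$. By Fact~\ref{fact:depth}, these items contribute at most
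\[
\sum_{x:\,d(S_x)>e^T}q_xe^{-d(S_x)/2}\le2\exp(-e^T/2).
\]
All three terms of \eqref{eq:kl} are thus at most $O(Te^{-T})$. \qed

\subsection{The Lower Bound of Theorem~\ref{thm:approx}}

We build a RUM whose log odds are far from every polynomial of low degree. The argument for one group below is related to the analysis of the tribes function by \citet{ds}. Taking a product over groups follows the idea of \citet{lv}.

\paragraph{The population.}
Use the uniform design, and let $t$ be the least even integer with $t^2\ge20p$. The items are $x$, $y$ and $t$ disjoint groups. Each group consists of $2^t$ disjoint blocks of $t$ items. Take $N=t2^t+2$ equally likely rankings. One starts with $x$, one starts with $y$, and for each block one starts with that block followed by $x$.

Let $K_i$ count the blocks of group $i$ that avoid $C$, and let $K=\sum_iK_i$. Whenever $x,y\in C$,
\[
P(x\mid C)=\frac{1+K}N,\qquad P(y\mid C)=\frac1N.
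\]
For $Q\in\M_p$, the log odds of $x$ against $y$ on these sets form a polynomial $u$ of degree below $p$ in the other items. Put $\theta=\log(1+K)$ and $\Delta=|u-\theta|$.

The divergence between Bernoulli laws with log odds $\theta$ and $u$ is the first-order Taylor remainder of $\kappa(s)=\log(1+e^s)$ at $\theta$. Since $\kappa''(\theta+s)\ge\kappa''(\theta)e^{-|s|}$, it is at least $\kappa''(\theta)\zeta(\Delta)$, where $\zeta(s)=e^{-s}-1+s$ is convex and increasing on $[0,\infty)$. Also,
\[
P(\{x,y\}\mid C)\,\kappa''(\theta)=\frac{1+K}{N(2+K)}\ge\frac1{2N}.
\]
The set $C$ contains $x$ and $y$ with probability $1/4$. The chain rule and Jensen's inequality therefore give
\begin{equation}\label{eq:kllower}
\KL(P\|Q)\ge\frac{\zeta(\E\Delta)}{8N}.
\end{equation}

\paragraph{One group.}
Let $W=e^{-K_1}$ and $j=\lfloor t/20\rfloor$. We claim that, for large $t$, every polynomial $w$ of degree at most $j$ has $\|W-w\|_1>1/10$.

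As $t\to\infty$, the count $K_1$ converges to $\mathrm{Poisson}(1)$, so
\[
\Var W\to e^{e^{-2}-1}-e^{2(e^{-1}-1)}>\tfrac18.
\]
The function $W$ is a product over blocks $S$ of the factors $1-(1-e^{-1})A_S$. Each factor has constant coefficient in $[0,1]$, and its other coefficients have magnitude at most $2^{-t}$. Consequently, for large $t$,
\[
\sum_{R\ne\emptyset}2^{-|R|}\hat W(R)^2\le\big(1+(3/8)^t\big)^{2^t}-1\le2(3/4)^t.
\]
So the weight of $W$ in degrees $1$ through $j$ is at most $2^{j+1}(3/4)^t$.

Under the uniform design, a polynomial of degree at most $j$ satisfies $\|w\|_2\le e^j\|w\|_1$ \citep[Theorem 9.22]{od}. If $\|W-w\|_1\le1/10$, then $\|w\|_1\le1.1$, and
\[
\Var W\le\tfrac1{10}+\E[w(W-\E W)]\le\tfrac1{10}+1.1\,e^j\,2^{(j+1)/2}(3/4)^{t/2}=\tfrac1{10}+o(1).
\]
This contradiction proves the claim.

By $L^1$ duality, there is a function $\psi$ of the first group that satisfies $|\psi|\le1$, is orthogonal to all polynomials of degree at most $j$, and has $\E[\psi e^{-K_1}]\ge1/10$. Since $\E K_1=1$, the map $s\mapsto\E[\psi e^{-sK_1}]$ is $1$-Lipschitz. It is thus at least $1/20$ on $[1,1.05]$.

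\paragraph{All groups.}
Let $\Psi$ be the product of $t$ copies of $\psi$, one for each group. Then $|\Psi|\le1$, and $\Psi$ is orthogonal to every polynomial of degree below $t(j+1)$. As $t(j+1)>p$, it is orthogonal to $u$. Apply \eqref{eq:frullani} with $K$ in place of $G$. Because $t$ is even, the integrand below is nonnegative, and
\[
\E\Delta\ge-\E[\Psi\log(1+K)]=\int_0^\infty\big(\E[\psi e^{-sK_1}]\big)^te^{-s}\frac{ds}s\ge\frac{20^{-t}}{100}.
\]
Since $\zeta(s)\ge s^2/3$ on $[0,1]$, inequality \eqref{eq:kllower} gives $\KL(P\|Q)\ge e^{-O(t)}=e^{-O(\sqrt p)}$ for every $Q\in\M_p$. \qed

\end{document}
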